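# Convergence Analysis for a Multiplier-Free Reduced Space Method without Twice Differentiability

Claude

*Autonomous unpublished manuscript*

We give a method for equality constrained optimization that uses function values and first derivatives, computes no Lagrange multipliers, and converges superlinearly even at minimizers where no reduced Hessian exists. Gradients are assumed to be locally Lipschitz. At the solution we require independent constraint gradients, quadratic growth, and an asymptotic form of Euler's identity, which holds whenever the gradient of the Lagrangian is directionally differentiable there. With $q$ degrees of freedom, one version is 1-step Q-superlinear and eventually uses $q+2$ evaluations per iteration. If the remainder in the identity is of Hölder type, as it is for strongly semismooth gradients and for semialgebraic data, a second version has Q-order greater than one with one evaluation per iteration. When the line search iterates stay in a compact set and their basis matrices are uniformly nonsingular, it suffices that such a solution be a limit point. This extends the superlinear convergence theorem of Biegler (1995), which assumes Lipschitz Hessians and unit steplengths.

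## 1. Introduction.

This paper concerns the rate at which a first order method can solve

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz first derivatives and $q=n-m\ge1$. Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. An *evaluation* is the computation of $f,c,g,A$ at one point.

Split the variables as $x=(w,u)$, with $m$ basic variables $w$ and $q$ control variables $u$, so that $A^T=[C\ \ N]$ with $C$ nonsingular. Put

$$Y=\begin{bmatrix}I\\0\end{bmatrix},\qquad Z=\begin{bmatrix}-C^{-1}N\\I\end{bmatrix},\qquad p_Y=-C^{-1}c. \tag{1.2}$$

The reduced gradient, the corrected objective value and the optimality residual are

$$r=Z^Tg,\qquad F=f+g^TYp_Y,\qquad \rho=\|r\|+\|c\|. \tag{1.3}$$

Thus $\rho(x)=0$ exactly when $x$ is a Kuhn-Tucker point. The point with control variables $u^+$ that satisfies the constraints linearized at $x$ is

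$$X(x,u^+)=x+Yp_Y(x)+Z(x)p_Z,\qquad p_Z=u^+-u. \tag{1.4}$$

Reduced Hessian methods obtain $p_Z$ from an approximation to $Z^T\nabla^2_{xx}L\,Z$; see Gilbert (1989) and Byrd and Nocedal (1991). Biegler, Nocedal and Schmid (1995) add a correction for the cross term, and Biegler (1995) removes the multiplier estimates from their method. His final result, Theorem 3.10, gives 1-step Q-superlinear convergence with at most two gradient evaluations per iteration. It assumes Lipschitz Hessians, independent constraint gradients, a positive definite reduced Hessian, R-linear convergence, and unit steplengths for all large $k$.

Recent work also relies on second derivatives. Berahas, Bollapragada and Shi (2024) use them in a line search that counters the Maratos effect. Jin and Yu (2026) prove explicit rates for BFGS with linear constraints and a Lipschitz Hessian. Wu, Wang and Hu (2026) obtain primal Q-quadratic convergence of a corrected stabilized SQP method with exact Hessians. Even without constraints, BFGS with exact line searches can have Q-order one (Liu, Li and Wen (2026)).

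When the gradients are only semismooth, SQP is superlinear if it is supplied with generalized Hessians, or with matrices assumed to approximate them (Qi (1994); Izmailov, Kurennoy and Solodov (2013)). The superlinear results for secant updates that we know require strict differentiability of the gradient at the solution (Griewank (1991); Ip and Kyparisis (1992)), or else one variable or a known composite structure (Potra, Qi and Sun (1998)). The obstacle is that near a kink of the gradient there is no single matrix to approximate.

We therefore approximate no matrix. If a function $\varphi$, less its minimum $\varphi_*$, is positively homogeneous of degree two about $u_*$, Euler's identity gives

$$\nabla\varphi(u)^T(u-u_*)=2(\varphi(u)-\varphi_*).$$

This equation is linear in the unknowns $(u_*,\varphi_*)$, whatever the shape of $\varphi$. We impose it on $r$ and $F$ at points $y_0,\dots,y_q$ and eliminate the optimal value. The estimate $a$ of $u_*$ then solves

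$$\big(r(y_i)-r(y_0)\big)^T\big(a-u(y_0)\big)=r(y_i)^T\big(u(y_i)-u(y_0)\big)-2\big(F(y_i)-F(y_0)\big),\quad 1\le i\le q. \tag{1.5}$$

For a quadratic objective, linear constraints and feasible points, these are the reduced Newton equations tested against the $q$ displacements.

Solving Euler's identity for the minimizer is the idea of Jacobson and Oksman (1972), whose unconstrained method terminates finitely on homogeneous functions. Charisopoulos and Davis (2024) use the analogous relation of degree one to obtain superlinear convergence for sharp problems with known optimal value. What we add is a multiplier-free constrained form of the system, a choice of points that keeps it well conditioned without convexity, and the convergence analysis.

Our main result is Theorem 3.8. Suppose that the line search iterates are bounded, with uniformly nonsingular bases. Suppose also that some limit point has independent constraint gradients, has quadratic growth, and satisfies Euler's identity up to an error $o(\|x-x_*\|^2)$. Then:

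- With $q+2$ evaluations per iteration, the whole sequence converges 1-step Q-superlinearly.
- If the error is $O(\|x-x_*\|^{2+\alpha})$ with $0<\alpha\le1$, that version has Q-order $1+\alpha$. A second version, with **one** evaluation per iteration, attains any prescribed Q-order $\theta>1$ with $\theta^{q+2}<1+\alpha$. It attains some Q-order above one without knowledge of $\alpha$.

Biegler's hypotheses at the solution give $\alpha=1$. So the second version has a stronger rate than his theorem, under weaker smoothness, and without assuming convergence or unit steps. To our knowledge, superlinear convergence from values and gradients alone was not previously known for general semismooth gradients in several variables, even when $m=0$.

These results concern a new algorithm, not Biegler's. They assume exact arithmetic, and their constants may grow exponentially with $q$. We do not claim that the orders are optimal; for smooth problems, secant methods reach higher R-orders per evaluation (Brent (1973)).

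Section 2 describes the algorithm. Section 3 analyzes it and shows that the Euler condition cannot simply be deleted. Norms are Euclidean unless marked. We write $r_k=r(x_k)$, and similarly for other functions, and $e_k=x_k-x_*$.

## 2. Details of the Algorithm

The algorithm alternates line search steps with *trials*. A trial is a sequence of full steps (1.4) from a point $x_0=z$ with $0<\rho(z)<1/3$, using the partition chosen at $z$. It fails as soon as a required matrix is singular or a new point is not accepted. The algorithm then returns to $z$, as in the watchdog technique of Chamberlain et al. (1982).

Every accepted point must satisfy

$$\|C(x_k)^{-1}\|\le 2\|C(z)^{-1}\|, \tag{2.1}$$

together with the tests of one of the two options below. Each option stores $O(q^2)$ numbers for (1.5).

### 2.1. Option I: Computing $p_Z$ from Additional Points.

Set $M=1$ at the start of the trial. At $x_k$, put $y_0=X(x_k,u_k)$ and $h=M\rho_k$. For $i=1,\dots,q$, choose a unit vector $v_i\in\mathbf R^q$ orthogonal to $r(y_j)-r(y_0)$ for all $1\le j<i$, and put

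$$y_i=X(x_k,u_k+hv_i).$$

We require

$$v_i^T\big(r(y_i)-r(y_0)\big)\ge\rho_k,\qquad 1\le i\le q. \tag{2.2}$$

If (2.2) is violated, double $M$ and repeat the construction. The trial fails if $M>\rho_k^{-1/2}$.

Once (2.2) holds, solve (1.5) for $a$ and put $x_{k+1}=X(x_k,a)$. Accept this point if

$$\rho_{k+1}\le\tfrac12\rho_k,\qquad \|x_{k+1}-x_k\|\le\rho_k^{1/2}. \tag{2.3}$$

An iteration in which $M$ is unchanged uses $q+2$ evaluations.

### 2.2. Option II: Computing $p_Z$ from Previous Iterates.

Here the iterates themselves supply the data for (1.5). Each is displaced slightly from the current estimate of the solution, so that it contributes an independent equation. Put

$$T=\ln\frac1{\rho(z)},\qquad h_0=\rho(z)^{1/2},\qquad h_k=h_{k-1}^{\theta}. \tag{2.4}$$

The exponent $\theta>1$ is either a fixed constant or the *automatic* value $1+T^{-1/2}$. In both cases $h_0^{\theta-1}\to0$ as $\rho(z)\to0$.

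For $1\le k\le q+1$ let $a_k=u_0$. For $k\ge q+2$ let $a_k$ solve (1.5), with $y_0=x_{k-1}$ and with $x_{k-q-1},\dots,x_{k-2}$ as the other points. Choose a unit vector $v_k$ orthogonal to all $r_j$ with $\max\{1,k-q+1\}\le j<k$. There are at most $q-1$ of these vectors. Put

$$x_k=X(x_{k-1},\,a_k+h_kv_k), \tag{2.5}$$

and accept this point if

$$h_k/T\le\rho_k\le Th_k,\qquad \|x_k-x_{k-1}\|\le Th_{k-1}. \tag{2.6}$$

Each iteration uses one evaluation.

### 2.3. The Line Search Step.

Let $\phi_\mu=f+\mu\|c\|_1$. At $z$ we take the direction $d=Yp_Y-Zr$ and update $\mu$ by Biegler's multiplier-free rule:

$$\text{if }\ \mu\|c\|_1<|g^TYp_Y|+\|c\|_1,\quad\text{set }\ \mu:=\frac{|g^TYp_Y|}{\|c\|_1}+2. \tag{2.7}$$

With $\pi=\|r\|^2+\|c\|_1$, the steplength is the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that

$$\phi_\mu(z+sd)\le\phi_\mu(z)-\tfrac12s\pi. \tag{2.8}$$

### 2.4. The Algorithm

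**Algorithm E**

1. Choose $z_1$, a weight $\mu>0$, and one of Options I and II. Set $\ell=1$.
2. Choose a partition with $C(z_\ell)$ nonsingular.
3. If $0<\rho(z_\ell)<1/3$, run a trial from $z_\ell$ until it fails, which may never happen.
4. Compute $z_{\ell+1}=z_\ell+sd$ as in §2.3, increase $\ell$ by one, and go to 2.

The *iterates* are the points $z_\ell$ and all accepted trial points, in the order generated. The algorithm stops if an iterate has $\rho=0$.

## 3. Convergence Results

### 3.1. Semi-Local Behavior of the Algorithm.

**Assumptions 3.1** The first derivatives of $f$ and $c$ are locally Lipschitz on $\mathbf R^n$. The points $z_\ell$ and the matrices $C(z_\ell)^{-1}$ are bounded.

The bound on $C(z_\ell)^{-1}$ holds, for instance, if the $z_\ell$ lie in a compact set on which $A$ has full column rank and the partition maximizes $|\det C|$.

**Theorem 3.1** *Let Assumptions 3.1 hold, and suppose that Algorithm E does not stop. Then one of the following occurs.*

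*(a) Some trial never ends. Its iterates converge to a Kuhn-Tucker point at which its matrix $C$ is nonsingular.*

*(b) The sequence $\{z_\ell\}$ is infinite and $\rho(z_\ell)\to0$. The iterates have the same limit points as $\{z_\ell\}$, and all of these are Kuhn-Tucker points.*

**Proof.** By (2.3) and (2.6), the total length of the accepted steps of a trial from $z$ is at most

$$4\rho(z)^{1/2}\quad\text{(Option I)},\qquad \frac{Th_0}{1-h_0^{\theta-1}}\quad\text{(Option II)}. \tag{3.1}$$

Hence a trial that never ends converges. Along it $\rho_k\to0$, and (2.1) keeps $C$ nonsingular in the limit. This is case (a).

Suppose now that every trial fails. The ratios $|g^TYp_Y|/\|c\|_1$ at the infeasible points $z_\ell$ are bounded, and each change in (2.7) raises $\mu$ by more than one. So $\mu$ is eventually constant.

The directions are bounded and satisfy $\|d\|^2\le K\pi$ for a constant $K$. Since $A^Td=-c$ and $g^Td=g^TYp_Y-\|r\|^2$, rule (2.7) and the Lipschitz continuity of the gradients give

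$$\phi_\mu(z_\ell+sd)\le\phi_\mu(z_\ell)-s\pi+K's^2\pi,\qquad 0\le s\le1,$$

with $K'$ independent of $\ell$. The steplengths are therefore bounded away from zero. Summing (2.8) shows that $\pi\to0$, so $\rho(z_\ell)\to0$.

Both bounds in (3.1) now tend to zero, so the trials add no limit points. Any convergent subsequence of $\{z_\ell\}$ has a further subsequence with a fixed partition. At its limit, $C$ is nonsingular and $\rho=0$. □

### 3.2. Local Estimates

**Assumptions 3.2** The point $x_*$ is feasible, and the following hold with $f_*=f(x_*)$.

1. The first derivatives of $f$ and $c$ are locally Lipschitz, and $A(x_*)$ has full column rank.
2. For some $\gamma>0$, every feasible $x$ near $x_*$ satisfies $f(x)\ge f_*+\gamma\|x-x_*\|^2$. In particular, $x_*$ has a unique multiplier $\lambda_*$.
3. (Euler condition.) Every feasible $x$ near $x_*$ satisfies
$$\big|\nabla_xL(x,\lambda_*)^T(x-x_*)-2(f(x)-f_*)\big|\le\omega(\|x-x_*\|)\,\|x-x_*\|^2, \tag{3.2}$$
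where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$.

By enlarging $\omega$ we may assume $\omega(t)\ge t$. If $\omega(t)=O(t^\alpha)$ for some $\alpha\in(0,1]$, we say that the assumptions hold *with exponent* $\alpha$.

Let $G=\nabla_xL(\cdot,\lambda_*)$, so that $G(x_*)=0$, and let $\partial G$ be its Clarke Jacobian.

**Lemma 3.2** *Suppose that conditions 1 and 2 hold.*

*(i) If $G$ is directionally differentiable at $x_*$, then condition 3 holds.*

*(ii) If $\sup_{J\in\partial G(x_*+e)}\|G(x_*+e)-Je\|=O(\|e\|^{1+\alpha})$, then condition 3 holds with exponent $\alpha$. In particular, $\alpha=1$ if $G$ is strongly semismooth at $x_*$ or the Hessians are Lipschitz.*

*(iii) If $f$ and $c$ are semialgebraic, then condition 3 holds with some exponent $\alpha>0$.*

**Proof.** For feasible $x=x_*+e$ we have $f(x)-f_*=\int_0^1e^TG(x_*+te)\,dt$. The expression inside the absolute value in (3.2) therefore equals

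$$2\int_0^1e^T\big[\,tG(x_*+e)-G(x_*+te)\,\big]\,dt. \tag{3.3}$$

(i) The maps $e\mapsto G(x_*+te)/t$ have a common Lipschitz constant on the unit sphere for small $t$. Their pointwise convergence as $t\downarrow0$ is therefore uniform there. Thus $G(x_*+e)=H(e)+o(\|e\|)$ with $H(te)=tH(e)$ for $t\ge0$. The bracket in (3.3) is then $o(\|e\|)$, uniformly in $t$.

(ii) The map $t\mapsto G(x_*+te)$ is Lipschitz. Wherever it is differentiable, its derivative is $Je$ for some $J\in\partial G(x_*+te)$ (Qi and Sun (1993), Lemma 2.2). Hence the derivative of $G(x_*+te)/t$ is $O(t^{\alpha-1}\|e\|^{1+\alpha})$ almost everywhere. Integrating from $t$ to $1$ shows that the bracket is $O(\|e\|^{1+\alpha})$.

(iii) Bolte, Daniilidis and Lewis (2009) prove that a locally Lipschitz semialgebraic map is semismooth of some positive order at each point. This is the hypothesis of (ii). □

The assumptions do not imply convexity. In polar coordinates $(R,\vartheta)$ on $\mathbf R^2$, the function $f=R^2(2+\cos8\vartheta)$ has a Lipschitz gradient, grows quadratically, and satisfies Euler's identity exactly. Its Hessian has eigenvalues $6$ and $-58$ all along the ray $\vartheta=0$.

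For the rest of §3.2 and in §3.3, Assumptions 3.2 hold and a partition with $C(x_*)$ nonsingular is fixed. The letter $K$ denotes positive constants that depend only on the problem, $x_*$ and the partition. Define

$$\Delta(x)=r(x)^T(u-u_*)-2(F(x)-f_*).$$

Direct substitution shows that (1.5) is equivalent to

$$\big(r(y_i)-r(y_0)\big)^T(a-u_*)=\Delta(y_i)-\Delta(y_0),\qquad 1\le i\le q. \tag{3.4}$$

**Lemma 3.3** *There is a ball $V$ about $x_*$ such that, for $x\in V$, $e=x-x_*$ and $\xi=u-u_*$,*

$$\|e\|\le K(\|\xi\|+\|c\|), \tag{3.5}$$

$$|\Delta(x)|\le K\omega(K\|e\|)\|e\|^2+K\|c\|\|e\|, \tag{3.6}$$

$$r^T\xi\ge\gamma\|\xi\|^2-K\|c\|^2, \tag{3.7}$$

$$K^{-1}\|e\|\le\rho(x)\le K\|e\|. \tag{3.8}$$

*Moreover, if $\|u^+-u\|\le1$, the point $x^+=X(x,u^+)$ satisfies*

$$\|x^+-x\|\le K(\|c(x)\|+\|u^+-u\|),\qquad \|c(x^+)\|\le K\|x^+-x\|^2. \tag{3.9}$$

**Proof.** The bounds (3.9) follow from (1.4) and $c(x)+A(x)^T(x^+-x)=0$.

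By the implicit function theorem there is a feasible point $\bar x$ with the same control variables as $x$ such that, with $\bar e=\bar x-x_*$,

$$\|x-\bar x\|\le K\|c(x)\|,\qquad \|\xi\|\le\|\bar e\|\le K\|\xi\|.$$

This gives (3.5).

For the analysis only, put $\lambda(x)=-C(x)^{-T}Y^Tg(x)$. Both $\lambda$ and $r$ are Lipschitz near $x_*$, with $\lambda(x_*)=\lambda_*$ and $r(x_*)=0$. Also

$$\nabla_xL(x,\lambda(x))=\begin{bmatrix}0\\r(x)\end{bmatrix},\qquad L(x,\lambda(x))=F(x).$$

Since $\bar x-x$ has zero control part, the linear term vanishes when $L(\cdot,\lambda(x))$ is expanded about $x$. Hence

$$f(\bar x)=L(\bar x,\lambda(x))=F(x)+O(\|c(x)\|^2),\qquad r(\bar x)=r(x)+O(\|c(x)\|). \tag{3.10}$$

At the feasible point $\bar x$,

$$\Delta(\bar x)=\big[\nabla_xL(\bar x,\lambda_*)^T\bar e-2(f(\bar x)-f_*)\big]+(\lambda(\bar x)-\lambda_*)^TA(\bar x)^T\bar e.$$

Because $c(\bar x)=c(x_*)=0$, we have $A(\bar x)^T\bar e=O(\|\bar e\|^2)$. So the last term is $O(\|\bar e\|^3)$. Using (3.2), (3.10) and $\omega(t)\ge t$, we obtain

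$$|\Delta(x)|\le K\omega(K\|\xi\|)\|\xi\|^2+K\|c\|(\|\xi\|+\|c\|). \tag{3.11}$$

This implies (3.6), since $\|\xi\|\le\|e\|$ and $\|c\|\le K\|e\|$.

Quadratic growth and (3.10) give

$$r^T\xi=2(F-f_*)+\Delta\ge2\gamma\|\xi\|^2-K\|c\|^2-|\Delta|.$$

Shrink $V$ until the first term on the right of (3.11) is at most $\frac\gamma2\|\xi\|^2$. Bound the mixed term by $\frac\gamma2\|\xi\|^2+K\|c\|^2$. This proves (3.7).

Finally, (3.7) gives $\gamma\|\xi\|^2\le\|r\|\|\xi\|+K\|c\|^2$, so $\|\xi\|\le K\rho$. With (3.5) this is the left inequality of (3.8). The right one follows from Lipschitz continuity. □

We also take $V$ so small that (2.1) holds whenever $z,x_k\in V$. The next lemma takes the place of convexity in the analysis.

**Lemma 3.4** *There are constants $\kappa\in(0,\frac12]$ and $K_0\ge1$ with the following property. Suppose that $x\in V$ has control variables $a+hv$, where*

$$h>0,\qquad\|v\|=1,\qquad\|a-u_*\|\le\kappa h,\qquad\|c(x)\|\le\kappa h.$$

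*Then*

$$\tfrac12h\le\|x-x_*\|\le K_0h,\qquad\|r(x)\|\le K_0h,\qquad v^Tr(x)\ge\tfrac12\gamma h. \tag{3.12}$$

**Proof.** We have $(1-\kappa)h\le\|\xi\|\le(1+\kappa)h$. The first two statements follow from (3.5) and (3.8), with $K_0$ independent of $\kappa\le\frac12$. By (3.7),

$$h\,v^Tr=r^T\xi-r^T(a-u_*)\ge\big[\gamma(1-\kappa)^2-K\kappa^2-K_0\kappa\big]h^2.$$

The bracket is at least $\gamma/2$ when $\kappa$ is small. □

We shall also use an elementary bound. Suppose that each row of a $q\times q$ matrix $B$ has norm at most $b$, and has distance at least $b'>0$ from the span of the preceding rows. Then $|\det B|\ge(b')^q$ and $\|B\|\le\sqrt q\,b$. Therefore

$$\|B^{-1}\|\le(\sqrt q\,b)^{q-1}/(b')^q. \tag{3.13}$$

### 3.3. Local Convergence

We first treat one iteration of Option I.

**Lemma 3.5** *(i) There is $M_*\ge1$ such that, for all $x_k\ne x_*$ sufficiently near $x_*$, condition (2.2) holds whenever $M_*\le M\le\rho_k^{-1/2}$.*

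*(ii) For each $\bar M$ there is $\bar K$ with the following property. If $x_k\neq x_*$ is sufficiently near $x_*$ and (2.2) holds with $1\le M\le\bar M$, then*

$$\|e_{k+1}\|\le\bar K\,\omega(\bar K\|e_k\|)\,\|e_k\|. \tag{3.14}$$

**Proof.** Let $1\le M\le\rho_k^{-1/2}$, so that $\rho_k\le h\le\rho_k^{1/2}$. By (3.8) and (3.9), the points $y_i$ lie in $V$ when $x_k$ is near $x_*$, and

$$\|y_i-x_*\|\le Kh,\quad\|c(y_i)\|\le Kh^2\quad(0\le i\le q),\qquad\|r(y_0)\|\le K\rho_k. \tag{3.15}$$

(i) We have $\|u_k-u_*\|\le K\rho_k=Kh/M$. For large $M$ and small $\rho_k$, Lemma 3.4 thus applies to each $y_i$, $i\ge1$, with $a=u_k$. It gives

$$v_i^T\big(r(y_i)-r(y_0)\big)\ge(\tfrac12\gamma M-K)\rho_k.$$

This is at least $\rho_k$ once $M$ exceeds a constant.

(ii) Let $\bar K$ denote constants that may also depend on $\bar M$. The vectors $(r(y_i)-r(y_0))/\rho_k$ have norm at most $\bar K$. By (2.2) and the choice of $v_i$, each has distance at least one from the span of its predecessors. By (3.13), the matrix with these rows has an inverse of norm at most $\bar K$.

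From (3.6) and (3.15), $|\Delta(y_i)|\le\bar K\omega(\bar K\rho_k)\rho_k^2$. Then (3.4) yields

$$\|a-u_*\|\le\bar K\omega(\bar K\rho_k)\rho_k.$$

By (3.9), $\|x_{k+1}-x_k\|\le\bar K\rho_k$ and $\|c(x_{k+1})\|\le\bar K\rho_k^2$. In particular $x_{k+1}\in V$, and (3.5) and (3.8) give (3.14). □

**Theorem 3.6** *If $z\ne x_*$ is sufficiently near $x_*$, the trial from $z$ with Option I never fails. It reaches $x_*$ or converges to it.*

**Proof.** Take $\bar M=2M_*$. Choose a ball about $x_*$, contained in $V$, in which both parts of Lemma 3.5 apply and $\bar M\le\rho^{-1/2}$. While the iterates remain in this ball, doubling cannot carry $M$ beyond $\bar M$, so (3.14) holds.

Shrink the ball until (3.14) gives $\|e_{k+1}\|\le\varepsilon\|e_k\|$, where $\varepsilon\le\frac12$ is so small that (3.8) implies $\rho_{k+1}\le\rho_k/2$. Shrink it further until $2\|e_k\|\le\rho_k^{1/2}$ throughout. By induction the iterates stay in the ball, satisfy (2.1) and (2.3), and tend to $x_*$. □

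For Option II, we call $\theta$ *admissible* for the exponent $\alpha$ if it is the automatic value, or a constant with $1<\theta^{q+2}<1+\alpha$.

**Theorem 3.7** *Let Assumptions 3.2 hold with exponent $\alpha$, and let $\theta$ be admissible. If $z\ne x_*$ is sufficiently near $x_*$, the trial from $z$ with Option II never fails and converges to $x_*$.*

**Proof.** As $z\to x_*$, we have $h_0\to0$, $h_0^{\theta-1}\to0$ and $T\to\infty$. For $z$ near $x_*$ there is also $\beta>0$, independent of $z$, such that

$$(1+\beta)\theta^{q+2}\le1+\alpha. \tag{3.16}$$

In particular $\theta<3/2$.

We prove by induction on $k\ge1$ that $x_k$ is well defined, lies in $V$, and satisfies

$$\|a_k-u_*\|\le\kappa h_k,\qquad\|x_k-x_{k-1}\|\le K_1h_{k-1},\qquad\|c_k\|\le K_2h_{k-1}^2\le\kappa h_k. \tag{3.17}$$

The constants $K_1$ and $K_2$ are specified in Part II and depend on neither $k$ nor $z$. By Lemma 3.4, (3.17) implies (3.12) for $x_k,h_k,v_k$. The bound $\|e_0\|\le K_0h_0$ holds too, because $\|e_0\|\le Kh_0^2$. Assume (3.17) for all positive indices below $k$.

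*Part I. The estimate $a_k$.* If $k\le q+1$, then (3.8) and (3.16) give

$$\|a_k-u_*\|\le Kh_0^2\le Kh_0^{1+\alpha}\le Kh_{q+2}^{1+\beta}\le Kh_k^{1+\beta}.$$

Now let $k\ge q+2$, and let $j$ range over $k-q-1,\dots,k-2$. The vectors $r_j/h_j$ have norm at most $K_0$. The unit vector $v_j$ is orthogonal to all earlier vectors in this list, and $v_j^Tr_j/h_j\ge\gamma/2$. By (3.13), the matrix with rows $r_j^T/h_j$ has an inverse of norm at most $K$. Furthermore,

$$\|r_{k-1}\|/h_j\le K_0h_{k-1}/h_{k-2}\le K_0h_0^{\theta-1}.$$

For $z$ near $x_*$, the matrix with rows $(r_j-r_{k-1})^T/h_j$ is therefore also nonsingular, with an inverse of norm at most $K$. So $a_k$ is well defined.

For $1\le i<k$, the bounds (3.6), (3.12) and (3.17) give

$$|\Delta(x_i)|\le Kh_i^{2+\alpha}+Kh_{i-1}^2h_i\le Kh_ih_{i-1}^{1+\alpha}.$$

Since $\{h_i\}$ decreases, it follows that

$$|\Delta(x_j)-\Delta(x_{k-1})|/h_j\le Kh_{k-q-2}^{1+\alpha}.$$

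Using (3.4), (3.16) and $h_k=h_{k-q-2}^{\theta^{q+2}}$, we obtain

$$\|a_k-u_*\|\le Kh_{k-q-2}^{1+\alpha}\le Kh_k^{1+\beta}.$$

In both cases $\|a_k-u_*\|\le\kappa h_k$, provided $Kh_0^\beta\le\kappa$.

*Part II. The point $x_k$.* We now have $\|u_k-u_*\|\le\frac32h_k$ and $\|e_{k-1}\|\le K_0h_{k-1}$. Hence (3.9) gives

$$\|x_k-x_{k-1}\|\le K_1h_{k-1},\qquad\|c_k\|\le K_2h_{k-1}^2,$$

where $K_1$ and $K_2$ depend only on $K_0$ and the constants of Lemma 3.3. For small $h_0$, it follows that $\|e_k\|\le(K_0+K_1)h_0$, so $x_k\in V$. Also

$$K_2h_{k-1}^2=K_2h_{k-1}^{2-\theta}h_k\le K_2h_0^{1/2}h_k\le\kappa h_k.$$

This completes the induction.

By (3.8) and (3.12), $h_k/K\le\rho_k\le Kh_k$. Since $T\to\infty$ as $z\to x_*$, the tests (2.6) hold for every $k$. So does (2.1). Finally, $\|e_k\|\le K_0h_k\to0$. □

### 3.4. Superlinear Convergence

We can now dispense with the assumption of a nearby starting point.

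**Theorem 3.8** *Let Assumptions 3.1 hold, and suppose that Algorithm E does not stop. Suppose that some limit point $x_*$ of the iterates satisfies Assumptions 3.2.*

*(a) With Option I, some trial never ends, and the whole sequence of iterates converges to $x_*$. For all large $k$, an iteration of this trial takes a full step, uses $q+2$ evaluations, and satisfies*

$$\|e_{k+1}\|\le\bar K\,\omega(\bar K\|e_k\|)\,\|e_k\|$$

*for a constant $\bar K$. The rate is thus 1-step Q-superlinear. If Assumptions 3.2 hold with exponent $\alpha$, the Q-order is at least $1+\alpha$.*

*(b) With Option II, suppose in addition that Assumptions 3.2 hold with exponent $\alpha$ and that $\theta$ is admissible. Then some trial never ends, and the whole sequence of iterates converges to $x_*$. Every iteration of this trial takes a full step and uses one evaluation. For all large $k$,*

$$\bar K^{-1}\|e_k\|^\theta\le\|e_{k+1}\|\le\bar K\|e_k\|^\theta,$$

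*where $\bar K$ is a constant and $\theta>1$ is the exponent used in this trial.*

**Proof.** Suppose that case (b) of Theorem 3.1 occurs. Then a subsequence of $\{z_\ell\}$ with a fixed partition converges to $x_*$, and $C(x_*)$ is nonsingular. By Theorem 3.6 or 3.7, the trials from the late members of this subsequence cannot fail. This is a contradiction.

Hence some trial never ends. By Theorem 3.1(a) it converges, its limit must be $x_*$, and $C(x_*)$ is nonsingular for its partition. This trial need not have started near $x_*$, so we establish its rate directly.

With Option I, Lemma 3.5(i) applies for all large $k$. From then on, $M$ is doubled only if $M<M_*$. So $M$ is eventually constant, and Lemma 3.5(ii) gives the stated bound.

With Option II, (2.6) and (3.8) show that $\|e_k\|/h_k$ is bounded above and away from zero for large $k$. The result follows from $h_{k+1}=h_k^\theta$. □

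Lemma 3.2 gives three cases of the theorem. In each, we retain Assumptions 3.1 and conditions 1 and 2 of Assumptions 3.2.

- If the gradient of the Lagrangian is directionally differentiable at $x_*$, and in particular if it is semismooth, Option I is Q-superlinear.
- If it is strongly semismooth, Option I is Q-quadratic, and Option II attains any prescribed Q-order $\theta\in(1,2^{1/(q+2)})$. This case includes all solutions covered by Theorem 3.10 of Biegler (1995).
- If the data are semialgebraic, Option II with automatic $\theta$ has Q-order above one.

We close by showing that the Euler condition cannot be deleted, even for a strongly convex problem with $n=1$ and $m=0$. The proof is a resisting oracle argument of the kind introduced by Nemirovski and Yudin (1983).

**Theorem 3.9** *There is $\sigma\in(0,1)$ with the following property. Consider any deterministic method that chooses points $t_1,t_2,\dots\in\mathbf R$ from the values of $f$ and $f'$ at its earlier points. Then there is a continuously differentiable $f$ with*

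$$\tfrac12\le\frac{f'(s)-f'(t)}{s-t}\le\tfrac32\qquad(s\ne t),$$

*whose minimizer $t_*$ satisfies $|t_k-t_*|\ge\sigma^k$ for all $k$.*

**Proof.** Fix a smooth function $\chi$, supported in $(-1,1)$, with $\chi(s)=s$ for $|s|\le\frac12$. Choose $0<\sigma\le\frac16$ with $4\sigma\max|\chi''|\le1$. Set $f_0(t)=t^2/2$ and $b_0=0$, and write $I_k=[b_k-\sigma^k,\,b_k+\sigma^k]$.

Suppose that $f_k(t)=\frac12(t-b_k)^2+\text{const}$ on $I_k$, and that the first $k$ points of the method applied to $f_k$ lie outside $I_k$. Let $t_{k+1}$ be its next point. Put $b_{k+1}=b_k+2\sigma^{k+1}$ if $t_{k+1}\le b_k$, and $b_{k+1}=b_k-2\sigma^{k+1}$ otherwise. Define

$$f_{k+1}(t)=f_k(t)-(b_{k+1}-b_k)\,\sigma^k\chi\big((t-b_k)/\sigma^k\big).$$

The function changes only inside $I_k$, so the points $t_1,\dots,t_{k+1}$ are unaffected. On the middle half of $I_k$, which contains $I_{k+1}$, we have $f_{k+1}(t)=\frac12(t-b_{k+1})^2+\text{const}$. On the rest of $I_k$ we have $|f_{k+1}''-1|\le2\sigma\max|\chi''|\le\frac12$. The distance from $t_{k+1}$ to $I_{k+1}$ is at least $\sigma^{k+1}$. So the construction continues, with $\frac12\le f_k''\le\frac32$ for every $k$.

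The functions $f_k$ and their derivatives converge uniformly. The limit $f$ has the stated slope bounds and agrees with $f_k$ outside $I_k$, so it produces the same points $t_k$. Since $f_k'(b_k)=0$, its minimizer is $t_*=\lim b_k$. This point lies in every $I_k$, and hence $|t_k-t_*|\ge\sigma^k$. □

Thus, under conditions 1 and 2 alone, no deterministic method that evaluates its iterates and uses a bounded number of evaluations per iteration can guarantee superlinear convergence.

## References

[1] A. S. BERAHAS, R. BOLLAPRAGADA AND J. SHI, *Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees,* arXiv:2406.11144 (2024).

[2] L. T. BIEGLER, *Convergence analysis for a multiplier-free reduced Hessian method,* Report EDRC 06-203-95, Carnegie Mellon University (1995).

[3] L. T. BIEGLER, J. NOCEDAL AND C. SCHMID, *A reduced Hessian method for large-scale constrained optimization,* SIAM J. Optim., 5 (1995), pp. 314-347.

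[4] J. BOLTE, A. DANIILIDIS AND A. LEWIS, *Tame functions are semismooth,* Math. Programming, 117 (2009), pp. 5-19.

[5] R. P. BRENT, *Some efficient algorithms for solving systems of nonlinear equations,* SIAM J. Numer. Anal., 10 (1973), pp. 327-344.

[6] R. H. BYRD AND J. NOCEDAL, *An analysis of reduced Hessian methods for constrained optimization,* Math. Programming, 49 (1991), pp. 285-323.

[7] R. M. CHAMBERLAIN, C. LEMARÉCHAL, H. C. PEDERSEN AND M. J. D. POWELL, *The watchdog technique for forcing convergence in algorithms for constrained optimization,* Math. Programming Studies, 16 (1982), pp. 1-17.

[8] V. CHARISOPOULOS AND D. DAVIS, *A superlinearly convergent subgradient method for sharp semismooth problems,* Math. Oper. Res., 49 (2024).

[9] J. C. GILBERT, *On the local and global convergence of a reduced quasi-Newton method,* Optimization, 20 (1989), pp. 421-450.

[10] A. GRIEWANK, *The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients,* Math. Programming, 50 (1991), pp. 141-175.

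[11] C.-M. IP AND J. KYPARISIS, *Local convergence of quasi-Newton methods for B-differentiable equations,* Math. Programming, 56 (1992), pp. 71-89.

[12] A. F. IZMAILOV, A. S. KURENNOY AND M. V. SOLODOV, *The Josephy-Newton method for semismooth generalized equations and semismooth SQP for optimization,* Set-Valued Var. Anal., 21 (2013), pp. 17-45.

[13] D. H. JACOBSON AND W. OKSMAN, *An algorithm that minimizes homogeneous functions of N variables in N + 2 iterations and rapidly minimizes general functions,* J. Math. Anal. Appl., 38 (1972), pp. 535-552.

[14] Q. JIN AND H. YU, *Global complexity of quasi-Newton method for linear equality constrained problem,* arXiv:2612.40203 (2026).

[15] B. LIU, C. LI AND Z. WEN, *The minimum Q-order of BFGS with exact line search is one,* arXiv:2609.00596 (2026).

[16] A. S. NEMIROVSKI AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization,* Wiley, 1983.

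[17] F. A. POTRA, L. QI AND D. SUN, *Secant methods for semismooth equations,* Numer. Math., 80 (1998), pp. 305-324.

[18] L. QI, *Superlinearly convergent approximate Newton methods for LC¹ optimization problems,* Math. Programming, 64 (1994), pp. 277-294.

[19] L. QI AND J. SUN, *A nonsmooth version of Newton's method,* Math. Programming, 58 (1993), pp. 353-367.

[20] Y. WU, Y. WANG AND Y. HU, *On primal superlinear convergence of stabilized sequential quadratic programming,* arXiv:2611.36313 (2026).
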